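# HOW MANY SLICE MIXTURES DETERMINE A BLOCK TERM DECOMPOSITION?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical algebraic algorithm for the canonical polyadic decomposition replaces a tensor by two random linear combinations of its slices. We determine what replaces the number two for decompositions into multilinear rank-$(M_r,N_r,\cdot)$ terms with factor matrices of full column rank. The tensor is not assumed to be generic. If the blocks have size at most $M\times N$, then $M+N$ generic mixtures preserve the decomposition, whatever the number of terms. One more mixture decides whether an arbitrary tensor has such a decomposition. Both numbers are optimal, and we give the exact worst case for every list of block sizes.

For joint block diagonalization by similarity with blocks of size at most $L$, existence is decided by $2L$ mixtures. For Hermitian matrices the number is $\max(L,2\lfloor\log_2L\rfloor+2)$. These numbers are also optimal. For noisy $I\times J\times K$ tensors, $O(M+N+\log(I+J))$ Gaussian mixtures preserve the least-squares residual up to constant factors, simultaneously for all well-conditioned factor matrices.

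**Key words.** multilinear algebra, block term decomposition, joint block diagonalization, commutant, random projection

**AMS subject classifications.** 15A21, 15A23, 15A69

## 1. Introduction.

Suppose that a canonical polyadic decomposition (CPD) has two factor matrices of full column rank and a third without proportional columns. Then the first two can be computed from two random mixtures of the frontal slices [14]. This holds for every such tensor, since only the mixing coefficients have to be generic.

The block term decomposition (BTD) [8] allows terms of larger multilinear (ML) rank. Domanov, Vervliet, Evert, and De Lathauwer [9] compute a decomposition into ML rank-$(M_r,N_r,\cdot)$ terms, including its block sizes, from a linear system built from all slices. They also show that few slices are needed when the core tensors are generic. For square blocks, three suffice.

Random mixing, however, does not make a given core generic. We will see an indecomposable $n\times n\times(2n-1)$ tensor for which $2n-2$ generic mixtures split into two spurious terms. This raises two questions. How many mixtures always *preserve* a decomposition with small blocks? How many always *decide* whether one exists? Table 1.1 gives the answers.

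TABLE 1.1. *Numbers of generic mixtures needed in the worst case. Every entry is optimal.*

| Problem | Largest block | To preserve | To decide |
|---|---|---|---|
| ML rank-$(M_r,N_r,\cdot)$ terms | $M\times N$ | $M+N$ | $M+N+1$ |
| similarity | $L\times L$ | $2L-1$ | $2L$ |
| unitary similarity, Hermitian slices | $L\times L$ | $\max(L-1,2\lfloor\log_2L\rfloor+1)$ | $\max(L,2\lfloor\log_2L\rfloor+2)$ |

### 1.1. Terminology and problem statement.

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\mathbf e_i$ for the unit vectors. If $\mathcal T\in\mathbb F^{I\times J\times K}$ has frontal slices $\mathbf T_1,\dots,\mathbf T_K$, then $\mathbf T(\mathbf z)=\sum_kz_k\mathbf T_k$ is a *mixture*. For $\mathbf W\in\mathbb F^{q\times K}$, the tensor $\mathcal T_{\mathbf W}=\mathcal T\bullet_3\mathbf W$ has as its slices the $q$ mixtures given by the rows of $\mathbf W$.

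A statement holds for *generic* $\mathbf W$ if it holds outside the zero set of a nonzero polynomial, which may depend on $\mathcal T$. It then holds for almost every real $\mathbf W$.

A *decomposition* of $\mathcal T$ is a joint block diagonalization (JBD)

$$\mathbf T_k=\mathbf A\operatorname{blockdiag}(\mathbf D_{1,k},\dots,\mathbf D_{R,k})\mathbf B^{\mathrm T},\qquad \mathbf D_{r,k}\in\mathbb F^{M_r\times N_r},\quad k=1,\dots,K,\tag{1.1}$$

with nonsingular $\mathbf A$ and $\mathbf B$. Empty blocks of size $1\times0$ and $0\times1$ are allowed. This covers factor matrices of full column rank, which can be completed to square ones. For $M,N\ge1$, the blocks are *at most $M\times N$* if $M_r\le M$ and $N_r\le N$ for all $r$.

Let $\Delta_{\mathcal T}(\mathbf X,\mathbf Y)$ be the tensor with slices $\mathbf X\mathbf T_k-\mathbf T_k\mathbf Y$, and set

$$\mathscr N(\mathcal T)=\{(\mathbf X,\mathbf Y):\Delta_{\mathcal T}(\mathbf X,\mathbf Y)=0\}.$$

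The matrix of $\Delta_{\mathcal T}$ is called $\mathbf M_{\mathcal T}$ in [9]. Given partitioned nonsingular $\mathbf A$ and $\mathbf B$, let $\mathbf P_{I,r}$ and $\mathbf P_{J,r}$ be the coordinate projectors of the $r$th block, and put

$$\mathbf P_r=\mathbf A\mathbf P_{I,r}\mathbf A^{-1},\qquad \mathbf Q_r=\mathbf B^{-\mathrm T}\mathbf P_{J,r}\mathbf B^{\mathrm T}.\tag{1.2}$$

Then (1.1) holds for some cores if and only if all pairs $(\mathbf P_r,\mathbf Q_r)$ lie in $\mathscr N(\mathcal T)$. When there are no empty blocks and $\dim\mathscr N(\mathcal T)=R$, the decomposition is unique and can be computed from $\mathscr N(\mathcal T)$ by eigenvalue decompositions [9, Theorem 2.1].

We always have $\mathscr N(\mathcal T)\subseteq\mathscr N(\mathcal T_{\mathbf W})$, and we say that $\mathbf W$ *preserves* $\mathcal T$ if equality holds. In that case the two tensors are decomposed by exactly the same partitioned pairs $(\mathbf A,\mathbf B)$.

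### 1.2. Previous results.

The closest results known to us are the following.

1. *Generic cores.* By [9, Theorem 2.3], generic cores satisfy $\dim\mathscr N(\mathcal T)=R$ if $K\ge\max(\max_r\lceil M_r/N_r\rceil+\max_r\lceil N_r/M_r\rceil,3)$. For a given tensor, the compression used in [9] reduces $K$ to the mode-3 rank, which can be $\sum M_rN_r$. Related null space methods for JBD appear in [5, 6].
2. *Random mixtures.* Rank-1 terms are treated in [14], and noisy symmetric joint diagonalization in [10]. The JBD method of [16] starts from the eigenspaces of one generic element and then uses all the given matrices. Our proof for Hermitian slices starts from the same eigenspaces.
3. *Generating sets.* An irredundant generating set of the algebra of $n\times n$ matrices has at most $2n-1$ elements [3]. For Hermitian generators, see Laffey [12]. Such bounds concern one irreducible block. A block with a one-dimensional null space need not be irreducible, or even square, and different blocks must also be kept apart.
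4. *Polynomial identities.* By the Amitsur–Levitzki theorem [1], a semisimple complex matrix algebra has blocks of size at most $L$ exactly when it satisfies the standard identity of degree $2L$; see [2, 17]. This criterion requires semisimplicity, and its arguments range over the whole algebra instead of the span of the slices.

Our basic lemma is a generic rank argument of the kind used for locally linearly dependent operators [4]. The results on noise use standard ideas from subspace embeddings [18].

## 2. Main results and algorithm.

### 2.1. Exact decomposition.

For a list of block sizes, define

$$q_*=\max_{1\le r,s\le R}\,(M_s+N_r-\delta_{rs}),$$

where $\delta_{rs}$ is the Kronecker delta. Thus $q_*=\max M_r+\max N_r$, except that $q_*$ is one less when a single block is strictly largest in both dimensions.

**THEOREM 2.1.**

1. *If $\mathcal T$ admits decomposition (1.1) and $q\ge q_*$, then a generic $\mathbf W\in\mathbb F^{q\times K}$ preserves $\mathcal T$.*
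2. *For every list of positive block sizes there is a tensor (1.1) with $\dim\mathscr N(\mathcal T)=R$ that is not preserved by any $\mathbf W$ with fewer than $q_*$ rows.*

*Proof.* See section 3. ∎

For a CPD with $R\ge2$ we recover $q_*=2$. The larger experiment in [9] has 50 slices and $\sum M_rN_r=38$. For its block sizes, $q_*=8$ mixtures suffice for every choice of the cores.

The next theorem assumes nothing about $\mathcal T$. It shows that a decomposition of the mixtures cannot be spurious if its blocks are small compared with the number of mixtures.

**THEOREM 2.2.** *Let $M,N\ge1$.*

1. *Let $\mathcal T$ be any tensor and let $\mathbf W$ be generic with at least $M+N+1$ rows. If $\mathcal T_{\mathbf W}$ has a decomposition with blocks at most $M\times N$, then $\mathbf W$ preserves $\mathcal T$. In particular, the same $\mathbf A$ and $\mathbf B$ decompose $\mathcal T$.*
2. *There is a tensor with no such decomposition for which $M+N$ generic mixtures have one.*

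*Proof.* See section 3. ∎

If slices are selected instead of mixed, the required number grows with $R$.

**THEOREM 2.3.** *If $\mathcal T$ admits decomposition (1.1), then some set of at most $I+J-R$ of its slices has the null space $\mathscr N(\mathcal T)$. This bound is attained for every list of positive block sizes.*

*Proof.* See section 3. ∎

The block sizes need not be known in order to use Theorem 2.1.

**Algorithm 2.1** (BTD from slice mixtures).

*Require:* a tensor (1.1) without empty blocks and with $\dim\mathscr N(\mathcal T)=R$.

1. Append independent Gaussian rows to $\mathbf W$ until a new row leaves $\dim\mathscr N(\mathcal T_{\mathbf W})$ unchanged.
2. Compute $\mathbf A$, $\mathbf B$, and the block sizes from $\mathcal T_{\mathbf W}$ by [9, Algorithm 2.1].
3. Read off the cores from $\mathbf A^{-1}\mathbf T_k\mathbf B^{-\mathrm T}$.

By Theorem 2.1 and Lemma 3.2 below, with probability one the output is correct and at most $q_*+1$ mixtures are formed.

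### 2.2. Constrained JBD.

For square slices, let $\mathscr C(\mathcal T)=\{\mathbf X:\mathbf X\mathbf T_k=\mathbf T_k\mathbf X\text{ for all }k\}$ be the commutant. Call $\mathcal T$ *$L$-diagonalizable* if one similarity transformation brings all slices to a common block-diagonal form with blocks of size at most $L$. Tensors with the same commutant are block diagonalized by the same similarities.

**THEOREM 2.4.**

1. *If $\mathcal T$ is $L$-diagonalizable, then $\mathscr C(\mathcal T_{\mathbf W})=\mathscr C(\mathcal T)$ for generic $\mathbf W$ with at least $2L-1$ rows.*
2. *Let $\mathcal T$ be any tensor with square slices and let $\mathbf W$ be generic with at least $2L$ rows. If $\mathcal T_{\mathbf W}$ is $L$-diagonalizable, then so is $\mathcal T$, by the same similarity.*

*Neither number can be lowered for any $L\ge1$.*

*Proof.* See section 3. ∎

For Hermitian slices the similarity can be taken unitary. This is the Hermitian JBD problem after prewhitening. Here about half as many mixtures suffice. Put

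$$c(L)=\max\bigl(L-1,\;2\lfloor\log_2L\rfloor+1\bigr).$$

Thus $c(1),\dots,c(5)=1,3,3,5,5$, and $c(L)=L-1$ for $L\ge6$. The exceptional values come from Clifford algebras.

**THEOREM 2.5.** *For tensors with complex Hermitian slices and real $\mathbf W$, statements 1 and 2 of Theorem 2.4 hold with $c(L)$ and $c(L)+1$ rows, respectively. Neither number can be lowered for any $L\ge1$.*

*Proof.* See section 4. ∎

By the double commutant theorem, the first statement says that $c(L)$ generic mixtures generate the same unital algebra as all the slices.

### 2.3. Approximate decomposition.

We call $\mathbf W\in\mathbb R^{q\times K}$ *Gaussian* if its entries are independent $N(0,1/q)$ variables. Let $0<\varepsilon,\eta<1$. In [9], the number of terms is estimated from a gap in the singular values of $\mathbf M_{\mathcal T}$. Mixing controls all these singular values at once.

**THEOREM 2.6.** *Let $\mathcal T$ admit decomposition (1.1) with blocks at most $M\times N$, and let $\kappa=\operatorname{cond}(\mathbf A)\operatorname{cond}(\mathbf B)$. Let $\mathbf W$ be Gaussian with*

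$$q\ge3\varepsilon^{-2}\Bigl(\sqrt{2(M+N)}+2+\sqrt{2\log(R^2/\eta)}\Bigr)^2$$

*rows. With probability at least $1-\eta$, for all $\mathbf X$ and $\mathbf Y$,*

$$\frac{1-\varepsilon}{\kappa}\|\Delta_{\mathcal T}(\mathbf X,\mathbf Y)\|\le\|\Delta_{\mathcal T_{\mathbf W}}(\mathbf X,\mathbf Y)\|\le(1+\varepsilon)\kappa\|\Delta_{\mathcal T}(\mathbf X,\mathbf Y)\|.\tag{2.1}$$

*Proof.* See section 5. ∎

Any noisy tensor satisfies the hypothesis with $R=1$, $\kappa=1$, and $(M,N)=(I,J)$.

For least-squares fitting, the dependence on $I+J$ is only logarithmic, even in the presence of noise. Let $\mathfrak F$ be the set of partitioned nonsingular pairs $\Phi=(\mathbf A,\mathbf B)$ with any number of blocks, all at most $M\times N$, and with $\operatorname{cond}(\mathbf A)\operatorname{cond}(\mathbf B)\le\kappa$. Let $\operatorname{res}(\mathcal T;\Phi)$ be the distance from $\mathcal T$ to the tensors (1.1) with these factor matrices. Put $\operatorname{opt}(\mathcal T)=\min_{\Phi\in\mathfrak F}\operatorname{res}(\mathcal T;\Phi)$.

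**THEOREM 2.7.** *There is an absolute constant $C$ with the following property. Let $\mathcal T\in\mathbb F^{I\times J\times K}$ be arbitrary, let $\kappa\ge1$, and let $\mathbf W$ be Gaussian with $q\ge C(M+N+\log((I+J)/\eta))$ rows. With probability at least $1-\eta$,*

$$\frac{\operatorname{res}(\mathcal T;\Phi)}{200\kappa^6}\le\operatorname{res}(\mathcal T_{\mathbf W};\Phi)\le6\kappa^3\operatorname{res}(\mathcal T;\Phi)\qquad\text{for all }\Phi\in\mathfrak F,\tag{2.2}$$

*and every $\Phi\in\mathfrak F$ that is optimal for $\mathcal T_{\mathbf W}$ satisfies $\operatorname{res}(\mathcal T;\Phi)\le10\kappa^3\operatorname{opt}(\mathcal T)$.*

*Proof.* See section 5. ∎

Remark 5.2 shows that the order of $q$ is optimal and that some dependence on $\kappa$ is unavoidable.

## 3. Proofs of Theorems 2.1 to 2.4.

For a tensor $\mathcal Z$ with $K$ slices, write $\mathcal Z[\mathbf u,\mathbf v]=(\mathbf u^{\mathrm T}\mathbf Z_k\mathbf v)_k\in\mathbb F^K$. Note that $\mathcal Z_{\mathbf W}[\mathbf u,\mathbf v]=\mathbf W\mathcal Z[\mathbf u,\mathbf v]$. The *width* of a linear space $\mathscr Z$ of tensors is the largest dimension of the subspaces

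$$V(\mathbf u,\mathbf v)=\{\mathcal Z[\mathbf u,\mathbf v]:\mathcal Z\in\mathscr Z\}\subseteq\mathbb F^K.$$

The upper bounds rest on two lemmas.

**LEMMA 3.1.** *Let $\mathscr Z$ have width $d$ and let $\dim V(\mathbf u_0,\mathbf v_0)=d$. If $\mathbf W$ is injective on $V(\mathbf u_0,\mathbf v_0)$, then $\mathcal Z\mapsto\mathcal Z_{\mathbf W}$ is injective on $\mathscr Z$. In particular, this holds for generic $\mathbf W$ with at least $d$ rows.*

*Proof.* Let $\mathbf G(\mathbf u,\mathbf v)$ be the matrix of the map $\mathcal Z\mapsto\mathcal Z[\mathbf u,\mathbf v]$ on $\mathscr Z$. Its entries are polynomials in $(\mathbf u,\mathbf v)$, and its rank never exceeds $d$. The matrix $\mathbf W\mathbf G$ has rank $d$ at $(\mathbf u_0,\mathbf v_0)$, hence on a dense set. On that set, $\mathbf W\mathbf G$ and $\mathbf G$ have the same kernel. So $\mathcal Z_{\mathbf W}=0$ implies $\mathcal Z[\mathbf u,\mathbf v]=\mathbf 0$ on a dense set, and then $\mathcal Z=0$. ∎

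**LEMMA 3.2.** *Let $h(q)$ be the minimum of $\dim\mathscr N(\mathcal T_{\mathbf W})$ over $\mathbf W\in\mathbb F^{q\times K}$.*

1. *A generic $\mathbf W$ attains $h(q)$. Hence, if one matrix preserves $\mathcal T$, so does a generic matrix with at least as many rows.*
2. *If $h(q)=h(q-1)$, then $h(q)=\dim\mathscr N(\mathcal T)$.*
3. *If $\mathbf W$ attains $h(q)$ and some $\mathbf W'$ with $q-1$ rows preserves $\mathcal T_{\mathbf W}$, then $\mathbf W$ preserves $\mathcal T$.*

*The same holds for $\mathscr C$ in place of $\mathscr N$, and for the solution space of any system $\mathbf X\mathbf D_k=\mathbf D'_k\mathbf X$.*

*Proof.* 1. The coefficient matrix of the system depends linearly on $\mathbf W$, so it has maximal rank for generic $\mathbf W$.

2. Let $\mathbf W_0$ attain $h(q-1)$. Appending a row to $\mathbf W_0$ cannot shrink the null space, because the new dimension is at least $h(q)=h(q-1)$. Appending $\mathbf e_k^{\mathrm T}$ shows that every element of $\mathscr N(\mathcal T_{\mathbf W_0})$ satisfies the equation of the $k$th slice. This holds for every $k$.

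3. We have $h(q-1)\le\dim\mathscr N(\mathcal T_{\mathbf W'\mathbf W})=h(q)\le h(q-1)$, so statement 2 applies. ∎

For the lower bounds we describe a tensor by its matrix of linear forms $\mathbf T(\mathbf z)$, with one variable for each slice. A *hook* is a matrix

$$\mathbf H(\alpha,\mathbf d,\mathbf f)=\begin{bmatrix}\alpha&\mathbf f^{\mathrm T}\\ \mathbf d&\mathbf O\end{bmatrix}$$

whose nonzero entries are distinct variables.

**LEMMA 3.3.** *Let $\mathbf H=\mathbf H(\alpha,\mathbf d,\mathbf f)$ and $\mathbf H'=\mathbf H(\alpha',\mathbf d',\mathbf f')$ be hooks, and let $\mathbf X,\mathbf Y$ denote constant matrices.*

1. *If $\mathbf X\mathbf H=\mathbf H\mathbf Y$, then $(\mathbf X,\mathbf Y)$ is a multiple of $(\mathbf I,\mathbf I)$.*
2. *Suppose that $\alpha$ does not occur in $\mathbf H'$, that $\alpha'$ does not occur in $\mathbf H$, and that no entry of $\mathbf d$ occurs in $\mathbf f'$. Then $\mathbf X\mathbf H=\mathbf H'\mathbf Y$ only for $\mathbf X=\mathbf O$, $\mathbf Y=\mathbf O$.*
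3. *Suppose that $\mathbf d'=\mathbf P\mathbf d$ and $\mathbf f^{\mathrm T}=\mathbf f'^{\mathrm T}\mathbf Q$ for constant matrices $\mathbf P,\mathbf Q$. For every linear form $\varphi$ in $\alpha,\alpha',\mathbf d,\mathbf f'$, there are $\mathbf X,\mathbf Y$ with $\mathbf X\mathbf H-\mathbf H'\mathbf Y=\varphi\,\mathbf e_1\mathbf e_1^{\mathrm T}$.*

*Proof.* 1. The variable in position $(i,j)$ gives $\mathbf X\mathbf e_i\mathbf e_j^{\mathrm T}=\mathbf e_i\mathbf e_j^{\mathrm T}\mathbf Y$. Thus $\mathbf X\mathbf e_i=c_{ij}\mathbf e_i$ and $\mathbf e_j^{\mathrm T}\mathbf Y=c_{ij}\mathbf e_j^{\mathrm T}$ for a scalar $c_{ij}$. These positions connect all rows and columns, so the scalars coincide.

2. The coefficients of $\alpha$ and $\alpha'$ give $\mathbf X\mathbf e_1=\mathbf 0$ and $\mathbf e_1^{\mathrm T}\mathbf Y=\mathbf 0$. An entry of $\mathbf d$ can occur in $\mathbf H'$ only in the first column, so its coefficient in $\mathbf H'\mathbf Y$ is zero. Hence the other columns of $\mathbf X$ vanish too. The first row of $\mathbf H'\mathbf Y=\mathbf O$ now gives $\mathbf Y=\mathbf O$.

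3. Direct multiplication gives

$$\begin{bmatrix}a_0&\mathbf a^{\mathrm T}\\ \mathbf 0&b_0\mathbf P\end{bmatrix}\mathbf H-\mathbf H'\begin{bmatrix}b_0&\mathbf 0^{\mathrm T}\\ \mathbf b&a_0\mathbf Q\end{bmatrix}=(a_0\alpha+\mathbf a^{\mathrm T}\mathbf d-b_0\alpha'-\mathbf b^{\mathrm T}\mathbf f')\,\mathbf e_1\mathbf e_1^{\mathrm T}.\qquad∎$$

*Proof of Theorem 2.1.* 1. Let $\mathbf D_k$ be the block-diagonal matrix in (1.1). Then

$$\mathbf X\mathbf T_k-\mathbf T_k\mathbf Y=\mathbf A\bigl((\mathbf A^{-1}\mathbf X\mathbf A)\mathbf D_k-\mathbf D_k(\mathbf B^{\mathrm T}\mathbf Y\mathbf B^{-\mathrm T})\bigr)\mathbf B^{\mathrm T},\tag{3.1}$$

so we may take $\mathbf A$ and $\mathbf B$ to be identity matrices. Block $(r,s)$ of $\Delta_{\mathcal T}(\mathbf X,\mathbf Y)$ has slices $\mathbf Z_k=\mathbf X_{rs}\mathbf D_{s,k}-\mathbf D_{r,k}\mathbf Y_{rs}$. Let $\mathscr Z_{rs}$ be the space of these tensors. We have

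$$\mathbf u^{\mathrm T}\mathbf Z_k\mathbf v=\mathbf x^{\mathrm T}\mathbf D_{s,k}\mathbf v-\mathbf u^{\mathrm T}\mathbf D_{r,k}\mathbf y,\qquad \mathbf x=\mathbf X_{rs}^{\mathrm T}\mathbf u\in\mathbb F^{M_s},\quad\mathbf y=\mathbf Y_{rs}\mathbf v\in\mathbb F^{N_r}.\tag{3.2}$$

For fixed nonzero $(\mathbf u,\mathbf v)$, the right-hand side is a linear function of $(\mathbf x,\mathbf y)$. If $r=s$, it vanishes at $(\mathbf x,\mathbf y)=(\mathbf u,\mathbf v)$. So $\mathscr Z_{rs}$ has width at most $M_s+N_r-\delta_{rs}$. By Lemma 3.1, generic mixing with $q\ge q_*$ rows is injective on every $\mathscr Z_{rs}$. Since $\Delta_{\mathcal T_{\mathbf W}}(\mathbf X,\mathbf Y)=\Delta_{\mathcal T}(\mathbf X,\mathbf Y)_{\mathbf W}$, such a $\mathbf W$ preserves $\mathcal T$.

2. Put $M=\max M_r$ and $N=\max N_r$. Start with a block-diagonal matrix of hooks of the prescribed sizes, in disjoint sets of variables.

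If $q_*=M+N-1$, one block has size $M\times N$. Let $r=s$ be its index.

Otherwise choose $r\ne s$ with $M_s=M$ and $N_r=N$. Write blocks $s$ and $r$ as $\mathbf H(\alpha,\mathbf d,\mathbf f)$ and $\mathbf H(\alpha',\mathbf d',\mathbf f')$. Replace $\mathbf d'$ by the first $M_r-1$ entries of $\mathbf d$, and $\mathbf f$ by the first $N_s-1$ entries of $\mathbf f'$.

In both cases, statements 1 and 2 of Lemma 3.3 give $\dim\mathscr N(\mathcal T)=R$. Statement 3 applies to blocks $s$ and $r$ and produces every linear form $\varphi$ in $q_*$ distinct variables. If $\mathbf W$ has fewer than $q_*$ rows, some such $\varphi\neq0$ vanishes on all its rows. Place the corresponding $\mathbf X,\mathbf Y$ in block $(r,s)$, with zeros elsewhere. The resulting pair lies in $\mathscr N(\mathcal T_{\mathbf W})$ but not in $\mathscr N(\mathcal T)$. ∎

*Proof of Theorem 2.2.* 1. Let $\mathbf W$ attain $h(q)$. Since $q-1\ge M+N$, Theorem 2.1 applied to the tensor $\mathcal T_{\mathbf W}$ gives a matrix $\mathbf W'$ with $q-1$ rows that preserves it. Now use statement 3 of Lemma 3.2.

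2. Take a hook of size $(M+1)\times(N+1)$. It has $M+N+1$ variables and, by Lemma 3.3, no decomposition with more than one block. On a generic subspace of dimension $M+N$, the form $\alpha$ is a linear combination of the entries of $\mathbf d$ and $\mathbf f$. Constant row and column operations then clear the corner. What remains is the direct sum of the $M\times1$ block $\mathbf d$ and the $1\times N$ block $\mathbf f^{\mathrm T}$. ∎

*Proof of Theorem 2.3.* Let $\mathscr Z$ be the range of $\Delta_{\mathcal T}$, and take generic $\mathbf u,\mathbf v$. As in (3.2), $V(\mathbf u,\mathbf v)$ lies in the column space of the $K\times(I+J)$ matrix with rows $[(\mathbf T_k\mathbf v)^{\mathrm T},\,-\mathbf u^{\mathrm T}\mathbf T_k]$. The kernel of this matrix contains the $R$ independent vectors $(\mathbf P_r^{\mathrm T}\mathbf u,\mathbf Q_r\mathbf v)$. Hence at most $I+J-R$ of its rows span its row space. Selecting those coordinates is injective on $V(\mathbf u,\mathbf v)$, and Lemma 3.1 applies.

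A direct sum of hooks in disjoint variables has exactly $I+J-R$ slices. None can be omitted, by statement 3 of Lemma 3.3 with $\mathbf H'=\mathbf H$ and $\varphi$ a single variable. ∎

*Proof of Theorem 2.4.* When $\mathbf X=\mathbf Y$, the vectors in (3.2) satisfy $\mathbf x^{\mathrm T}\mathbf v=\mathbf u^{\mathrm T}\mathbf y$. So all widths are at most $2L-1$, which proves statement 1. Statement 2 follows from Lemma 3.2 as in the proof of Theorem 2.2.

For optimality, let $\mathbf d$ and $\mathbf f$ contain $L-1$ variables each, and set

$$\mathbf D=\begin{bmatrix}\alpha&\mathbf 0^{\mathrm T}\\ \mathbf d&\mathbf O\end{bmatrix},\qquad\mathbf D'=\begin{bmatrix}0&\mathbf f^{\mathrm T}\\ \mathbf 0&\alpha\mathbf I\end{bmatrix},\qquad\mathbf X_0=\begin{bmatrix}a_0&\mathbf a^{\mathrm T}\\ \mathbf b&\mathbf O\end{bmatrix}.$$

Then

$$\mathbf X_0\mathbf D-\mathbf D'\mathbf X_0=(a_0\alpha+\mathbf a^{\mathrm T}\mathbf d-\mathbf b^{\mathrm T}\mathbf f)\,\mathbf e_1\mathbf e_1^{\mathrm T}.\tag{3.3}$$

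Every linear form in the $2L-1$ variables occurs here. Hence any $2L-2$ mixtures of $\operatorname{blockdiag}(\mathbf D',\mathbf D)$ have a strictly larger commutant than the full family.

The commutant of the full family is spanned by the two block projectors, as the following three cases show.

- A matrix commuting with $\mathbf D$ commutes with all $\mathbf e_i\mathbf e_1^{\mathrm T}$, and one commuting with $\mathbf D'$ commutes with all $\mathbf e_1\mathbf e_j^{\mathrm T}$. In either case it is scalar.
- If $\mathbf X\mathbf D=\mathbf D'\mathbf X$, the coefficients of $\mathbf d,\mathbf f$ force $\mathbf X=a_0\mathbf e_1\mathbf e_1^{\mathrm T}$, and (3.3) gives $a_0=0$.
- If $\mathbf X\mathbf D'=\mathbf D\mathbf X$, the coefficient of $\alpha$ gives $\mathbf X=\mathbf X\mathbf e_1\mathbf e_1^{\mathrm T}+\mathbf e_1\mathbf e_1^{\mathrm T}\mathbf X$. For $L=1$ this means $\mathbf X=0$. For $L\ge2$ the coefficients of $\mathbf f$ and $\mathbf d$ make both terms on the right vanish.

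With one more variable $\gamma$, the $2L\times2L$ family

$$\begin{bmatrix}\mathbf D'&\gamma\,\mathbf e_1\mathbf e_1^{\mathrm T}\\ \mathbf O&\mathbf D\end{bmatrix}$$

therefore has a scalar commutant and is not $L$-diagonalizable. On a generic subspace of dimension $2L-1$, (3.3) gives $\gamma\,\mathbf e_1\mathbf e_1^{\mathrm T}=\mathbf X_0\mathbf D-\mathbf D'\mathbf X_0$ for some $\mathbf X_0$. There the family is similar to $\operatorname{blockdiag}(\mathbf D',\mathbf D)$ through $\left[\begin{smallmatrix}\mathbf I&\mathbf X_0\\ \mathbf O&\mathbf I\end{smallmatrix}\right]$. ∎

## 4. Proof of Theorem 2.5.

We spend one mixture on splitting each block into eigenspaces. The remaining equations then involve smaller rectangular blocks, to which section 3 applies.

In this section a *family* is a linear map $\mathbf z\mapsto\mathbf D(\mathbf z)$ from $\mathbb R^K$ to Hermitian matrices. It is *irreducible* if its commutant consists of scalar matrices.

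**LEMMA 4.1.** *Let $\mathbf D,\mathbf D'$ be irreducible $n\times n$ families. Suppose that for any three points of $\mathbb R^K$ there is a unitary $\mathbf U$ with $\mathbf D'=\mathbf U\mathbf D\mathbf U^{\mathrm H}$ at all three. Then there is a set of at most $c(n)$ real points such that every solution of*

$$\mathbf X\mathbf D(\mathbf z)=\mathbf D'(\mathbf z)\mathbf X\tag{4.1}$$

*at these points is a solution for all $\mathbf z$.*

*Proof.* The two families have the same characteristic polynomial. Choose a real $\mathbf z_0$ at which the number $\nu$ of distinct eigenvalues is maximal. Eigenvalues cannot split near $\mathbf z_0$. They are therefore analytic functions $\lambda_1,\dots,\lambda_\nu$ there, with constant multiplicities $m_1,\dots,m_\nu$.

Write each family in an orthonormal eigenbasis of its value at $\mathbf z_0$, with $m_i\times m_j$ blocks $\mathbf D_{ij}$ and $\mathbf D'_{ij}$. Let dots denote derivatives along $\mathbf z_0+t\mathbf z$ at $t=0$. The first- and second-order perturbation formulas [11, Chapter II] give

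$$\mathbf D_{ii}(\mathbf z)=\dot\lambda_i\mathbf I=\mathbf D'_{ii}(\mathbf z),\qquad m_i\ddot\lambda_i=2\sum_{j\ne i}\frac{\|\mathbf D_{ij}(\mathbf z)\|^2}{\lambda_i(\mathbf z_0)-\lambda_j(\mathbf z_0)}.\tag{4.2}$$

The second formula also holds for $\mathbf D'$. We use it together with the following observation:

$$\text{if }m_i\ne m_j\text{ for all }j\ne i,\text{ then }\ddot\lambda_i=0.\tag{4.3}$$

To prove (4.3), write $\det(\lambda\mathbf I-\mathbf D(\mathbf z))=\prod_mg_m(\lambda,\mathbf z)^m$, where the polynomials $g_m$ are squarefree, pairwise coprime, and monic in $\lambda$. They are homogeneous, and their degrees add up to $\nu$. Near $\mathbf z_0$, the roots of $g_m$ are thus exactly the eigenvalues of multiplicity $m$. Under the hypothesis of (4.3), $g_{m_i}$ has degree one, so $\lambda_i$ is linear in $\mathbf z$.

*Case $\nu=1$.* Both families are scalar and they coincide, so there is nothing to prove.

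*Case $\nu=2$.* If $m_1\ne m_2$, then (4.2) and (4.3) give $\mathbf D_{12}=\mathbf O$, contradicting irreducibility. Hence $m_1=m_2$.

Subtract the common scalar part $(\operatorname{tr}\mathbf D(\mathbf z)/n)\mathbf I$ from both families, which does not affect (4.1). Then

$$\mathbf D(\mathbf z)^2=\mathbf D'(\mathbf z)^2=Q(\mathbf z)\mathbf I$$

near $\mathbf z_0$, and hence everywhere, for a positive semidefinite quadratic form $Q$. Let $k$ be its rank. Choose a basis of $\mathbb R^K$ consisting of $k$ vectors orthonormal for $Q$ and a basis of the kernel of $Q$. Both families vanish on the kernel, so the first $k$ points suffice. At those points, the values of $\mathbf D$ are anticommuting involutions. This forces $n\ge2^{\lfloor k/2\rfloor}$ [13, Chapter I], so $k\le2\lfloor\log_2n\rfloor+1$.

*Case $\nu\ge3$.* We use $\mathbf z_0$ and $n-2$ generic real points. Equation (4.1) at $\mathbf z_0$ says that $\mathbf X=\operatorname{blockdiag}(\mathbf X_1,\dots,\mathbf X_\nu)$. By (4.2), the diagonal blocks of (4.1) then hold for all $\mathbf z$. It remains to consider

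$$\mathbf X_i\mathbf D_{ij}(\mathbf z)-\mathbf D'_{ij}(\mathbf z)\mathbf X_j=\mathbf O,\qquad i\ne j.\tag{4.4}$$

By Lemma 3.1, it suffices to place each left-hand side in a space of width at most $n-2$ that does not depend on the generic points. There are three possibilities.

(i) *$m_i+m_j\le n-2$.* The computation (3.2) gives width at most $m_i+m_j$.

(ii) *$m_i=1$ or $m_j=1$.* Suppose $m_j=1$, so that $\mathbf D_{ij}(\mathbf z)$ is a column vector. A unitary equivalence at the three points $\mathbf z_0,\mathbf e_k,\mathbf e_{k'}$ is block diagonal. Therefore

$$\mathbf D_{ij}(\mathbf e_k)^{\mathrm H}\mathbf D_{ij}(\mathbf e_{k'})=\mathbf D'_{ij}(\mathbf e_k)^{\mathrm H}\mathbf D'_{ij}(\mathbf e_{k'})\qquad\text{for all }k,k'.$$

Since the Gram matrices agree, there is one unitary $\mathbf V$ with $\mathbf D'_{ij}(\mathbf z)=\mathbf V\mathbf D_{ij}(\mathbf z)$ for all $\mathbf z$. The left-hand side of (4.4) is then a constant matrix times $\mathbf D_{ij}(\mathbf z)$. Such tensors form a space of width at most $m_i\le n-2$. If $m_i=1$, the same argument applies to row vectors.

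(iii) *$m_i,m_j\ge2$ and $m_i+m_j=n-1$.* Then $\nu=3$, and the third eigenvalue $\lambda_l$ is simple. By (4.2) and (4.3),

$$\frac{\|\mathbf D_{li}(\mathbf z)\|^2}{\lambda_l(\mathbf z_0)-\lambda_i(\mathbf z_0)}+\frac{\|\mathbf D_{lj}(\mathbf z)\|^2}{\lambda_l(\mathbf z_0)-\lambda_j(\mathbf z_0)}=0.$$

If one of $\mathbf D_{li},\mathbf D_{lj}$ vanished identically, so would the other, contradicting irreducibility. The same holds for $\mathbf D'$. In particular, neither $\mathbf D_{il}$ nor $\mathbf D'_{lj}$ vanishes identically.

By (ii), we may restrict attention to matrices $\mathbf X$ that satisfy equations $(i,l)$ and $(l,j)$ of (4.4) for all $\mathbf z$. Fix $\mathbf u,\mathbf v$, and put $\mathbf x=\mathbf X_i^{\mathrm T}\mathbf u$, $\mathbf y=\mathbf X_j\mathbf v$, and $\xi=\mathbf X_l\in\mathbb C$. Those equations give

$$\mathbf x^{\mathrm T}\mathbf D_{il}(\mathbf z)=\xi\,\mathbf u^{\mathrm T}\mathbf D'_{il}(\mathbf z),\qquad\mathbf D'_{lj}(\mathbf z)\mathbf y=\xi\,\mathbf D_{lj}(\mathbf z)\mathbf v\qquad\text{for all }\mathbf z.$$

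One of these linear conditions involves $\mathbf x$ nontrivially but not $\mathbf y$, and another involves $\mathbf y$ nontrivially but not $\mathbf x$. So $(\mathbf x,\mathbf y,\xi)$ lies in a space of dimension at most $m_i+m_j+1-2=n-2$. Contracting the left-hand side of (4.4) with $\mathbf u$ and $\mathbf v$ gives $\mathbf x^{\mathrm T}\mathbf D_{ij}(\mathbf z)\mathbf v-\mathbf u^{\mathrm T}\mathbf D'_{ij}(\mathbf z)\mathbf y$, which is linear in $(\mathbf x,\mathbf y)$. The width is therefore at most $n-2$. ∎

*Proof of Theorem 2.5.* For $L=1$, the upper bounds follow from Theorem 2.4. Let $L\ge2$ and $q\ge c(L)\ge3$. Decompose $\mathcal T$ unitarily into irreducible families, which have size at most $L$. For every pair $\mathbf D,\mathbf D'$ of these families, we must show that (4.1) at $q$ generic points implies (4.1) everywhere.

If $\mathbf D'=\mathbf D$, this follows from Lemmas 4.1 and 3.2, since $c$ is nondecreasing. In particular, each family remains irreducible on $q$ generic real points.

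Now take any pair. If (4.1) at $q$ generic points has only the zero solution, we are done. Otherwise, for generic real points there is a solution $\mathbf X\ne\mathbf O$. The matrices $\mathbf X^{\mathrm H}\mathbf X$ and $\mathbf X\mathbf X^{\mathrm H}$ commute with the respective irreducible $q$-tuples, so $\mathbf X$ is a multiple of a unitary matrix. By compactness of the unitary group, the two families are unitarily equivalent on every real $q$-tuple. Lemmas 4.1 and 3.2 apply again, and statement 1 is proved. Statement 2 follows from Lemma 3.2 as before.

*Optimality for $L\ge6$.* Consider the $n\times n$ family

$$\mathbf S_n(\mathbf z)=\begin{bmatrix}0&\mathbf z^{\mathrm T}\\ \mathbf z&\mathbf O\end{bmatrix},\qquad\mathbf z\in\mathbb R^{n-1}.$$

For $n\ge3$ its slices generate all matrix units, so it is irreducible. Any $q$ real mixtures are supported on a common subspace of dimension at most $q+1$. Thus $L-2$ mixtures of $\mathbf S_L$ are reducible. Likewise, $L-1$ mixtures of $\mathbf S_{L+1}$ are $L$-diagonalizable, although $\mathbf S_{L+1}$ is not.

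*Optimality for $L\le5$.* Put $m=\lfloor\log_2L\rfloor$, so that $c(L)=2m+1$. The complex Clifford algebra on $k$ generators has dimension $2^k$, and its irreducible representations have size $2^{\lfloor k/2\rfloor}$ [13, Chapter I]. Take as slices its generators in a faithful representation by Hermitian involutions. The span of any $q$ real mixtures has a basis of at most $q$ anticommuting involutions, obtained by orthonormalizing the coefficient vectors.

For $k=2m+1$, fewer than $k$ mixtures generate a proper $*$-subalgebra, and so have a larger commutant. For $k=2m+2$, the irreducible blocks have size $2^{m+1}>L$, whereas those of any $2m+1$ mixtures have size at most $2^m\le L$. ∎

## 5. Proofs of Theorems 2.6 and 2.7.

We begin with a quantitative form of Lemma 3.1.

**LEMMA 5.1.** *Let $\mathscr Z$ have width at most $d$, let $\mathbf W$ be Gaussian with $q$ rows, and let $t\ge0$. With probability at least $1-e^{-t^2/2}$,*

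$$\bigl|\|\mathcal Z_{\mathbf W}\|-\|\mathcal Z\|\bigr|\le\sqrt{3/q}\,\bigl(\sqrt{2d}+2+t\bigr)\|\mathcal Z\|\qquad\text{for all }\mathcal Z\in\mathscr Z.$$

*Proof.* Let $\mathbf u,\mathbf v$ be independent real standard Gaussian vectors. The real and imaginary parts of the vectors in $V(\mathbf u,\mathbf v)$ span a real space of dimension at most $2d$. Let $\delta=\delta(\mathbf W,\mathbf u,\mathbf v)$ be the maximum of $|\|\mathbf W\mathbf p\|-1|$ over its unit vectors, with $\delta=0$ for the zero space. Then $|\|\mathbf W\mathbf p\|-\|\mathbf p\||\le\delta\|\mathbf p\|$ for all $\mathbf p\in V(\mathbf u,\mathbf v)$.

For fixed $\mathbf u,\mathbf v$, the bounds on the extreme singular values of a Gaussian matrix [7, Theorem II.13] give

$$\Pr\bigl(\sqrt q\,\delta>\sqrt{2d}+\tau\bigr)\le2e^{-\tau^2/2},\qquad\tau\ge0.$$

Put $F(\mathbf W)=(\mathbb E_{\mathbf u,\mathbf v}\,\delta^4)^{1/4}$. Since $\int_0^\infty8\tau^3e^{-\tau^2/2}\,d\tau=16$, the inequalities of Jensen and Minkowski give $\sqrt q\,\mathbb EF\le\sqrt{2d}+2$. The function $F$ is 1-Lipschitz in the Frobenius norm. By Gaussian concentration, $\sqrt q\,F\le\sqrt{2d}+2+t$ with probability at least $1-e^{-t^2/2}$.

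Fix such a $\mathbf W$ and any $\mathcal Z\in\mathscr Z$, and set $\mathbf p=\mathcal Z[\mathbf u,\mathbf v]$. Then $\mathbb E\|\mathbf p\|^2=\|\mathcal Z\|^2$ and $\mathbb E\|\mathbf W\mathbf p\|^2=\|\mathcal Z_{\mathbf W}\|^2$. A nonnegative quadratic form $Q$ in Gaussian variables satisfies $\mathbb EQ^2\le3(\mathbb EQ)^2$. Applying this in $\mathbf u$ and then in $\mathbf v$ gives $\mathbb E\|\mathbf p\|^4\le9\|\mathcal Z\|^4$. By the triangle inequality in $L^2$ and the Cauchy–Schwarz inequality,

$$\bigl|\|\mathcal Z_{\mathbf W}\|-\|\mathcal Z\|\bigr|\le\bigl(\mathbb E\,\delta^2\|\mathbf p\|^2\bigr)^{1/2}\le\sqrt3\,F(\mathbf W)\|\mathcal Z\|.\qquad∎$$

*Proof of Theorem 2.6.* Apply Lemma 5.1 with $e^{-t^2/2}=\eta/R^2$ to the $R^2$ spaces $\mathscr Z_{rs}$ of section 3. Each has width at most $M+N$. Summing squared norms over the blocks proves (2.1) when $\mathbf A$ and $\mathbf B$ are identity matrices. The general case follows from (3.1), at the cost of the factor $\kappa$. ∎

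*Proof of Theorem 2.7.* After scaling $\mathbf A$ and $\mathbf B$ to spectral norm one, $\mathfrak F$ is a finite union of compact sets on which the residual is continuous. So minimizers exist and can be chosen measurably. Also, $\operatorname{res}(\mathcal T;\Phi)=\|\Pi_\Phi\mathcal T\|$, where $\Pi_\Phi$ applies one orthogonal projector to every slice. Hence the residual is a seminorm bounded by $\|\mathcal T\|$, and $\Pi_\Phi$ commutes with mixing.

Set $\Lambda=2\kappa^3$ and $p=\lfloor q/2\rfloor$, and define $t$ by $e^{-t^2/2}=\eta/(3(I+J)^2)$. Choose $C$ so that $p\ge12(\sqrt{2(M+N)}+2+t)^2$. With at least $p$ rows, Lemma 5.1 then gives relative error at most $1/2$ on any space of width at most $M+N$. This includes the span of a single tensor.

*Step 1: comparison with the best approximation.* For $\Phi\in\mathfrak F$ with projectors (1.2), define

$$\rho(\mathcal T;\Phi)^2=\tfrac12\sum_r\|\Delta_{\mathcal T}(\mathbf P_r,\mathbf Q_r)\|^2.$$

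Let $\omega$ be the total norm of the off-diagonal blocks of the matrices $\mathbf A^{-1}\mathbf T_k\mathbf B^{-\mathrm T}$. Both $\rho$ and the residual lie between $\sigma_{\min}(\mathbf A)\sigma_{\min}(\mathbf B)\,\omega$ and $\sigma_{\max}(\mathbf A)\sigma_{\max}(\mathbf B)\,\omega$. For $\rho$ this follows from (3.1), since each off-diagonal block appears twice in the sum. Thus $\rho$ and the residual differ by a factor of at most $\kappa$, for every tensor.

Write $\mathcal T=\mathcal S+\mathcal E$, where $\mathcal S$ is decomposed by a member of $\mathfrak F$ and $\|\mathcal E\|=\operatorname{opt}(\mathcal T)$. That decomposition has at most $I+J$ blocks. Except with probability $((I+J)^2+1)e^{-t^2/2}$, the tensor $\mathcal S$ satisfies (2.1) with $\varepsilon=1/2$, and $\|\mathcal E_{\mathbf W}\|\le2\operatorname{opt}(\mathcal T)$. Passing through $\rho$, we obtain

$$\Lambda^{-1}\operatorname{res}(\mathcal S;\Phi)\le\operatorname{res}(\mathcal S_{\mathbf W};\Phi)\le\Lambda\operatorname{res}(\mathcal S;\Phi)\qquad\text{for all }\Phi\in\mathfrak F.$$

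The triangle inequality and $\Lambda\ge2$ now give

$$\operatorname{res}(\mathcal T_{\mathbf W};\Phi)\le\Lambda\operatorname{res}(\mathcal T;\Phi)+(\Lambda+2)\operatorname{opt}(\mathcal T)\le3\Lambda\operatorname{res}(\mathcal T;\Phi),\tag{5.1}$$

$$\operatorname{res}(\mathcal T;\Phi)\le\Lambda\operatorname{res}(\mathcal T_{\mathbf W};\Phi)+3\Lambda\operatorname{opt}(\mathcal T).\tag{5.2}$$

Since $\operatorname{opt}(\mathcal T_{\mathbf W})\le\|\mathcal E_{\mathbf W}\|\le2\operatorname{opt}(\mathcal T)$, every $\Phi$ that is optimal for $\mathcal T_{\mathbf W}$ satisfies

$$\operatorname{res}(\mathcal T;\Phi)\le5\Lambda\operatorname{opt}(\mathcal T).\tag{5.3}$$

This proves everything except the lower bound in (2.2).

*Step 2: mixing does not create a good approximation.* As in the proof of Theorem 2.2, we mix a second time. Let $\mathbf W'\in\mathbb R^{p\times q}$ be Gaussian and independent of $\mathbf W$. Let $\Phi'$ be optimal for $\mathcal T_{\mathbf W'\mathbf W}$, chosen as a function of that tensor. Conditionally on $\mathbf W$, Step 1 applies to $\mathcal T_{\mathbf W}$ and $\mathbf W'$. With the same failure probability, (5.3) gives

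$$\operatorname{res}(\mathcal T_{\mathbf W};\Phi')\le5\Lambda\operatorname{opt}(\mathcal T_{\mathbf W}).\tag{5.4}$$

Let the rows of $\mathbf U\in\mathbb R^{(q-p)\times q}$ be an orthonormal basis of the kernel of $\mathbf W'$, chosen as a function of $\mathbf W'$. Given $\mathbf W'$, the matrices $\mathbf U\mathbf W$ and $\mathbf W'\mathbf W$ are independent. Given both $\mathbf W'$ and $\mathbf W'\mathbf W$, the tensor $\Pi_{\Phi'}\mathcal T$ is therefore fixed, while $\sqrt{q/(q-p)}\,\mathbf U\mathbf W$ is Gaussian with $q-p\ge q/2$ rows. By Lemma 5.1, except with probability $e^{-t^2/2}$,

$$\operatorname{res}(\mathcal T_{\mathbf W};\Phi')\ge\operatorname{res}(\mathcal T_{\mathbf U\mathbf W};\Phi')\ge\frac{\operatorname{res}(\mathcal T;\Phi')}{2\sqrt2}\ge\frac{\operatorname{opt}(\mathcal T)}3.$$

With (5.4) this yields $\operatorname{opt}(\mathcal T)\le15\Lambda\operatorname{opt}(\mathcal T_{\mathbf W})$, an inequality that no longer involves $\mathbf W'$. Substituting it in (5.2) gives

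$$\operatorname{res}(\mathcal T;\Phi)\le(\Lambda+45\Lambda^2)\operatorname{res}(\mathcal T_{\mathbf W};\Phi)\le200\kappa^6\operatorname{res}(\mathcal T_{\mathbf W};\Phi).$$

The total failure probability is at most $(2(I+J)^2+3)e^{-t^2/2}\le\eta$. ∎

**REMARK 5.2.** The following examples apply to every real mixing matrix.

1. *The term $M+N$ is needed.* Take as slices the unit vectors of $\mathbb F^{M+1}$. Any $M$ mixtures fit exactly into one $M\times1$ block with unitary factors, but the tensor does not. By symmetry, (2.2) requires $q>\max(M,N)$.

2. *The logarithm is needed.* Take $\mathbf T_k=\mathbf e_k\mathbf e_k^{\mathrm T}$ for $k=1,\dots,n$. Let $\mathbf A=\mathbf B$ rotate the coordinate plane $(r,s)$ by $\pi/4$, with $1\times1$ blocks. The two residuals are $1$ and $\|\mathbf W\mathbf e_r-\mathbf W\mathbf e_s\|/\sqrt2$. So (2.2) with $\kappa=1$ gives $n$ points in $\mathbb R^q$ whose distances lie between two positive constants. Comparing volumes gives $q=\Omega(\log n)$.

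3. *The distortion must depend on $\kappa$.* Let $M=N=1$ and $I=J=q(q+1)$, and take the slices $\mathbf e_i\mathbf e_j^{\mathrm T}$ with $i,j\le q+1$. Each mixture has rank at most $q+1$, so $\mathcal T_{\mathbf W}$ is a sum of $I$ terms of rank at most one. Perturbing its factor matrices to nonsingular ones gives arbitrarily small residuals. However, $\mathcal T$ has $(q+1)^2$ orthonormal slices, so its squared residual is always at least $(q+1)^2-I=q+1$.

## 6. Conclusion.

The number of random mixtures needed for an exact ML rank-$(M_r,N_r,\cdot)$ decomposition is governed by the largest block dimensions alone. We determined its worst-case value for every list of block sizes. For blocks at most $M\times N$, one more than $M+N$ mixtures also certifies that a computed decomposition extends to all slices. We obtained the corresponding optimal numbers for JBD by similarity and for unitary JBD of Hermitian matrices.

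For noisy tensors, a logarithmic number of additional mixtures is necessary and sufficient to preserve the residuals of well-conditioned factor matrices up to constant factors. The constants and the powers of $\kappa$ in Theorem 2.7 have not been optimized. For symmetric or Hermitian JBD by congruence without a definite mixture, Theorem 2.1 still gives an upper bound, but we have not determined the optimal number.
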